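# Almost Uniform Generation of $2\times\dots\times 2\times n$ Contingency Tables in $O(n\log n)$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov chains which resample two columns at a time of a contingency table indexed by $\{1,2\}^m\times\{1,\dots,n\}$. Matsui, Matsui and Ono bounded the mixing times of two such chains by $O(n^2\ln(dn/\varepsilon))$, where $d$ is the mean cell value and $\varepsilon$ is the error. For the uniform distribution, we give a chain with mixing time $O(n\ln(n/\varepsilon))$ for all $m$ and all marginal totals, and we show that their own chain mixes in $O(n^2\ln(n/\varepsilon))$ steps. In the worst case over the marginal totals, the first bound is optimal among chains drawing the pair of columns from a fixed distribution, and the second is tight. For the conditional multinomial distribution, we obtain $O(n\ln(dn/\varepsilon))$ when $m=1$. When $m\ge2$, we exhibit marginal totals on which every rule for choosing the pair needs $\Omega(n^2)$ steps.

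## 1 Introduction

We improve the mixing time bounds of Matsui, Matsui and Ono [10] for contingency tables indexed by $\{1,2\}^m\times\{1,\dots,n\}$. Their chains $\mathcal M^1$ and $\mathcal M^2$ converge to the uniform and the conditional multinomial distribution, respectively. Each step picks two columns uniformly and redraws them conditionally on the rest of the table. We call such a redrawing a *pair update*. They bound both mixing times by $(1/2)n(n-1)\ln(dn/(2\varepsilon))$, where $d$ is the mean cell value. We propose the *pivot chain*, which makes the same updates but always includes one fixed widest column in the pair. Our results are as follows.

- For the uniform distribution, the pivot chain mixes in $O(n\ln(n/\varepsilon))$ steps, for all $m$ and all marginal totals (Theorem 1).
- The unmodified chain $\mathcal M^1$ mixes in at most $3n(n-1)\ln(8n/\varepsilon)+6$ steps, independently of $d$ (Theorem 2).
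- In the worst case, no fixed distribution on pairs improves the order of the first bound, and the second bound has the right order (Theorem 3).
- For the conditional multinomial distribution with $m=1$, the pivot chain mixes in $O(n\ln(dn/\varepsilon))$ steps (Theorem 4). For $m\ge2$, pair updates need $\Omega(n^2)$ steps in the worst case (Theorem 5).

Random tables with given marginal totals are used for Monte Carlo tests of independence when the tables are too many to list [5]. A bound free of $d$ means that the number of steps needed does not grow with the size of the survey.

For two-rowed tables, Hernek [7] analyzed the chain which moves one unit at a time. Dyer and Greenhill [6] introduced pair updates and proved the bound $O(n^2\ln(N/\varepsilon))$, where $N$ is the table sum. Kijima and Matsui obtained a bound of this form for separable log-concave weights [8] and gave a perfect sampler for two rows [9]. We know of no better published bound for pair updates with arbitrary marginal totals. There are also exact samplers for two-dimensional tables [4, 12]; our subject is mixing time, and we make no claim about the fastest sampling algorithm.

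Sharper bounds are known for special marginal totals. Smith proved mixing in order $n\log n$ steps on the continuous simplex [14], and on real two-rowed matrices with equal column sums and equal row sums [15]. When the upper bounds imposed by the column sums are inactive, pair updates form the uniform reshuffling, or discrete KMP, process. Pymar and Rivera [13] analyzed it on arbitrary graphs, and Chen et al. [3] bounded its mixing time by $O(\ln(n/\varepsilon))$ one-particle relaxation times for any number of particles. In our problem the upper bounds are active, and they may have unrelated orders of magnitude.

We borrow several ideas. Following the law of one marked unit given the motion of the others goes back to Morris [11], and Case 1 of our Lemma 1 is the marking rule of [13]. We measure this law by a sum of squares, as for the averaging process [1]. Coupling in two phases, first approximately and then exactly, follows Smith [14, 15]. Theorem 2 uses a theorem of Caputo, Münch and Salez [2]. The main new ingredients are Lemmas 3 and 4, which give a contraction from every state whatever the upper bounds are, and the removal of $d$ at all scales at once in Theorem 2.

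Section 2 fixes the notation. Section 3 treats the uniform distribution, and Section 4 treats the conditional multinomial distribution.

## 2 Notations and Definitions

Let $\mathcal T$ be the set of non-negative integer arrays $x(\mathbf i;j)$, $\mathbf i\in\{1,2\}^m$, $1\le j\le n$, whose sums over each single one of the $m+1$ indices are prescribed. The table sum is $N$, and $d=N/(2^mn)$. We assume $|\mathcal T|\ge2$ and $0<\varepsilon\le1/2$. We write $M=\binom n2$, $e_j$ for the $j$th unit vector, and $1[\cdot]$ for an indicator.

Put $\Delta(\mathbf i)=(-1)^{i_1+\dots+i_m}$ and fix a table $x^0$. The tables are exactly the non-negative arrays $x^0(\mathbf i;j)+\theta_j\Delta(\mathbf i)$ with integers $\theta_j$ summing to zero. Non-negativity confines each $\theta_j$ to an interval $[\alpha_j,\beta_j]$. The largest value of $\theta_j$ on $\mathcal T$ is $\min\{\beta_j,-\sum_{i\ne j}\alpha_i\}$, and the smallest is found similarly. Their difference $b_j$ is the *width* of column $j$. By subtracting the smallest values, we identify $\mathcal T$ with
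$$\Omega_s=\Big\{z\in\mathbb Z^n \;\Big|\; 0\le z_j\le b_j\ (\forall j),\ \sum_j z_j=s\Big\}$$
for some $s\ge1$. Let $B=\sum_jb_j$. Reordering the columns and replacing $\Delta$ by $-\Delta$ if necessary, we may assume
$$b_1\ge b_2\ge\dots\ge b_n,\qquad b_1\le s\le B/2. \tag{1}$$
Here $b_1\le s$ holds because $z_1=b_1$ is attained. Conversely, every set $\Omega_s$ arises for every $m$: put $z_j$ in the cells of column $j$ with $\Delta=1$, and $b_j-z_j$ in the others.

We call $h_j=b_j-z_j$ the number of *holes* in column $j$. A column without holes is *full*. For $i<j$, the possible values of $z_j$ given $z_i+z_j=S$ form the integer interval
$$I_{ij}(S)=[\max\{0,S-b_i\},\ \min\{b_j,S\}],\qquad |I_{ij}(S)|=1+\min\{S,\ b_j,\ b_i+b_j-S\}. \tag{2}$$
For the uniform distribution, the pair update draws $z_j$ uniformly from $I_{ij}(S)$ and sets $z_i=S-z_j$. We apply the same rule on $\Omega_{s-1}$.

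The distance $\ell(x,y)=\|x-y\|_1/2$ is the least number of unit transfers leading from $x$ to $y$ within $\Omega_s$, and it is at most $s$. The mixing time $\tau(\varepsilon)$ of a chain is the first time from which its total variation distance $D_{\rm TV}$ to the target distribution $\pi$ is at most $\varepsilon$ for every initial state. Relative entropy is denoted by $D_{\rm KL}$.

**Entropy contraction lemma** [Caputo, Münch and Salez [2]]. *Let $P$ be an irreducible reversible chain on $\Omega_s$ with stationary distribution $\pi$. Suppose that from any two states at distance $1$, one step can be coupled so that the new distance is always at most $1$ and has mean at most $1-\kappa$. Then $D_{\rm KL}(\mu P\|\pi)\le(1-\kappa)D_{\rm KL}(\mu\|\pi)$ for every distribution $\mu$.*

This is Theorem 1 of [2], with the reduction to adjacent states explained there. The joint processes in Sections 3 and 4 of [10] satisfy the hypothesis with $\kappa=1/M$. By Pinsker's inequality, both $\mathcal M^1$ and $\mathcal M^2$ therefore satisfy
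$$D_{\rm TV}(\mu P^t,\pi)^2\le\tfrac12e^{-t/M}D_{\rm KL}(\mu\|\pi). \tag{3}$$

## 3 Markov Chains for Uniform Distribution

We begin by describing how one additional unit follows a pair update. Let $z\in\Omega_{s-1}$, $i<j$, $S=z_i+z_j$ and $H=h_i+h_j\ge1$. Let $z'$, with holes $h'$, be obtained from $z$ by updating $\{i,j\}$. Define $p$ as follows.

**Case 1:** If $S<b_j$, put $p=(z'_j+1)/(S+2)$.

**Case 2:** If $b_j\le S<b_i$, put $p=0$.

**Case 3:** If $b_i\le S$, put $p=h'_j/H$.

**Lemma 1** *Given $z'$, add a unit to column $j$ with probability $p$, and to column $i$ otherwise. The unit is never added to a full column. For $a\in\{i,j\}$ with $h_a\ge1$, the result has the law of the update of $z+e_a$. In Case 1, and in Case 3 with $H\ge2$, we have $\mathbb E[p(1-p)]\ge1/12$.*

**Proof.** In Case 1, $z'_j$ is uniform on $[0,S]$ and neither column is full. Column $j$ ends with a given value $y\in[0,S+1]$ with probability
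$$\frac{(S+1-y)+y}{(S+1)(S+2)}=\frac1{S+2}.$$
Also $\mathbb Ep=1/2$ and $\mathbb Ep^2=(2S+3)/(6(S+2))\le1/3$.

In Case 2, $I_{ij}(S)=I_{ij}(S+1)$ and column $i$ is not full.

In Case 3, $h'_j$ is uniform on $[0,H]$ and we fill a uniformly chosen hole. Column $j$ ends with $y\in[0,H-1]$ holes with probability $((H-y)+(y+1))/(H(H+1))=1/H$. Here $\mathbb E[p(1-p)]=(H-1)/(6H)$. $\square$

### Pivot Chain $\mathcal P^1$

We call column 1 the *pivot*, and the other columns of positive width *leaves*. Let $k$ be the number of leaves. A step of $\mathcal P^1$ draws a leaf $j$ uniformly and tosses a fair coin. According to the coin, it either holds or updates the pair $\{1,j\}$. Its transition matrix $P$ is symmetric, so the uniform distribution $\pi$ is stationary.

We analyze $\mathcal P^1$ through an auxiliary chain. Its states are the pairs $(z,q)\in\Omega_{s-1}\times\mathbb R^n$ such that $\sum_jq_j=0$ and $q_j=0$ for every full column $j$. Such a pair represents the signed measure $\nu(z,q)$ with mass $q_j$ at $z+e_j$. For a leaf $j$, write
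$$u_j=q_1+q_j,\qquad H_j=h_1+h_j.$$
A transition $(z,q)\mapsto(z',q')$ is defined as follows.

1. Draw a leaf $j$ and toss the coin. On a hold, put $(z',\tilde q)=(z,q)$.
2. Otherwise obtain $z'$ by updating $\{1,j\}$. Obtain $\tilde q$ from $q$ by setting $\tilde q_j=pu_j$ and $\tilde q_1=(1-p)u_j$, with $p$ as above ($p=0$ if $H_j=0$).
3. Put $q'=\mathbb E[\tilde q\mid z,q,j,z']$.

The last step forgets the coin, and it has an effect only when $z'=z$. By Lemma 1 and the linearity of $\nu$ in $q$, the pair $(z',q')$ is again a state and
$$\nu(z,q)P=\mathbb E\,\nu(z',q'). \tag{4}$$
For a leaf $j$, the values $z_j$ and $q_j$ change only when $j$ is drawn.

We define the following functions of the state. Sums run over the leaves, and expectations refer to one transition.
$$Q=\|q\|_2^2,\qquad g=\frac1k\sum_{j:H_j\ge2}q_j^2,\qquad D=D_1+D_2+D_3,$$
$$D_1=\frac{q_1^2}{k},\qquad D_2=\frac1k\sum_j\mathbb E[p(1-p)\mid j,\text{update}]\,u_j^2,\qquad D_3=\mathbb E\|\tilde q-q'\|_2^2 .$$
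For a non-negative function $f$ of the state, $f_t$ is its value at time $t$, and $\langle f\rangle=\sum_{t\ge0}\mathbb Ef_t$. Our aim is to prove $\langle Q\rangle=O(k)Q_0$ from every initial state.

**Lemma 2** *(i) We have $\mathbb EQ'=Q-D$. Hence $\mathbb EQ_t$ is non-increasing and $\langle D\rangle\le Q_0$.*

*(ii) Let $\omega:\Omega_{s-1}\to[0,2]$, $R=\omega(z)q_1^2$ and $R^+=\mathbb E[\omega(z')\tilde q_1^{\,2}\mid\text{update}]$. Then $\sum_{t<T}\mathbb E[R^+_t-R_t]\le6Q_0$ for every $T$.*

**Proof.** (i) An update with leaf $j$ gives $\|\tilde q\|_2^2-Q=2q_1q_j-2p(1-p)u_j^2$. The $q_j$ sum to $-q_1$ over the leaves, so $\mathbb E\|\tilde q\|_2^2=Q-D_1-D_2$. Taking the conditional expectation in step 3 subtracts $D_3$.

(ii) The vector $\tilde q-q'$ is a multiple of $e_1-e_j$, so $\mathbb E(\tilde q_1-q_1')^2=D_3/2$. Therefore
$$\mathbb ER'=\tfrac12(R+R^+)-\mathbb E[\omega(z')(\tilde q_1-q'_1)^2]\ge\tfrac12(R+R^+)-D_3 .$$
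Thus $R^+-R\le2(\mathbb ER'-R)+2D_3$. Sum over $t<T$, and use (i) and $\mathbb ER_T\le2Q_0$. $\square$

An update with $H_j=1$ only moves a hole together with its entry of $q$. The next lemma shows that a leaf is often drawn in a better situation.

**Lemma 3** *For every leaf $j$, $\langle q_j^2\rangle\le9\langle q_j^2\,1[H_j\ge2]\rangle$. Consequently $\langle Q\rangle\le k(Q_0+9\langle g\rangle)$.*

**Proof.** Start from any state with $h_j\ge1$. Let $\sigma\ge0$ be the first time at which the outgoing transition draws $j$. Each transition draws $j$ with probability $1/k$, independently of the past. Hence every bounded function $f$ of $z$ satisfies
$$\mathbb E\sum_{t=0}^{\sigma}f_t=k\,\mathbb Ef_\sigma. \tag{5}$$

We claim that $H_j\ge2$ at time $\sigma$ with probability at least $1/9$. This is clear if $h_j\ge2$. Suppose $h_j=1$, and let $\alpha$ be the probability that $h_1\ge1$ at time $\sigma$. Consider the drift
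$$\mathbb E\big[(h_1'-h_1)\,1[j\text{ is not drawn}]\big].$$
It is always at least $-(B-b_1)/(2k)$, because leaf $i$ takes at most $b_i$ holes from the pivot. If $h_1=0$, the leaves other than $j$ contain $B-s\ge B/2$ holes, and an update with leaf $i$ gives the pivot $h_i/2$ holes on average. In that case the drift is at least $B/(8k)$. Summing the drift up to time $\sigma$ by (5), we get
$$b_1\alpha\ \ge\ \mathbb E[h_1\text{ at time }\sigma]\ \ge\ \frac B8(1-\alpha)-\frac{B-b_1}2\,\alpha .$$
Since $b_1\le B$, this gives $\alpha\ge1/9$.

Now cut time into blocks, each ending at a draw of $j$. In a block, $q_j$ is constant, and it vanishes unless $h_j\ge1$. Condition on the first state of the block. By (5) and the claim, the block contributes $kq_j^2$ to $\langle q_j^2\rangle$ and at least $kq_j^2/9$ to $\langle q_j^2\,1[H_j\ge2]\rangle$. Summing over the blocks proves the first assertion. The second follows because $\langle q_1^2\rangle=k\langle D_1\rangle\le kQ_0$. $\square$

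Let $k\phi$ be the number of full leaves of width at least 2, and $k\phi_1$ the number of full leaves of width 1. Then
$$\frac1k\sum_{j:H_j\ge2}u_j^2=g-2D_1+\big(1-(\phi+\phi_1)\,1[h_1=1]\big)q_1^2. \tag{6}$$
Indeed, if $h_1=0$, then $q_1=0$ and both sides equal $g$. If $h_1\ge1$, every leaf with $q_j\ne0$ has $H_j\ge2$, so the sum of $u_j^2$ over all leaves is $kg+(k-2)q_1^2$. A leaf is omitted on the left exactly when it is full and $h_1=1$, and then $u_j=q_1$.

**Lemma 4** *From every initial state, $\langle Q\rangle\le2000\,kQ_0$.*

**Proof.** When $h_1=1$, the pivot can hand $q_1$ to a full leaf without decreasing $Q$. Parts (1) and (2) control this for leaves of width 1, and part (3) does so for the other leaves.

**(1)** Let $A$ be the sum of $q_j^2$ over the leaves of width 1. Consider such a leaf with $q_j\ne0$ and $H_j\ge2$. Then $z_j=0$ and $z_1<b_1$. Given that $j$ is drawn, the event $z'=z$ occurs by a hold with probability $1/2$, and by an update with some probability $r$. The two values of $\tilde q$ differ by $(q_j-pu_j)(e_1-e_j)$. So the contribution of $j$ to $kD_3$ is
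$$\frac{r}{r+1/2}\,(q_j-pu_j)^2 .$$
If $z_1\ge1$, Case 2 applies, $r=1/4$, and this contribution is $q_j^2/3$. If $z_1=0$, Case 1 applies with $r=p=1/2$, and the contribution of $j$ to $k(D_2+D_3)$ is
$$u_j^2/4+(q_j-u_j/2)^2/2\ \ge\ q_j^2/4 .$$
Hence the sum of $q_j^2\,1[H_j\ge2]$ over the leaves of width 1 is at most $4kD$. Lemmas 2 and 3 give $\langle A\rangle\le36kQ_0$.

**(2)** Put $w=\phi_1\,1[h_1=1]\,q_1^2$. Suppose that $h_1=1$ and a full leaf $j$ of width 1 is drawn. With probability $1/4$ the hole moves to $j$, and then $q'_j=q_1$. In any case, drawing $j$ lowers $A$ by at most $q_j^2$ if $b_j=1$, and leaves it unchanged otherwise. Hence $\mathbb EA'\ge A-A/k+w/4$. Summing over time and using $\mathbb EA_T\le Q_0$, we obtain $\langle w\rangle\le148Q_0$.

**(3)** We apply Lemma 2(ii) with
$$\omega(z)=1-\phi\,1[h_1=1]+\phi\,1[h_1=2].$$
An update in Case 2 satisfies $\mathbb E\,\omega(z')\ge1$. To see this, note that $z'_j$ is uniform on $[0,b_j]$ and $h'_1=b_1-S+z'_j$, where $b_1-S\ge1$. So $\omega(z')<1$ is possible only if $b_1-S=1$ and $z'_j=0$. The equally likely outcome $z'_j=1$ then has $h'_1=2$. The two outcomes have the same $\phi$, since leaf $j$ is counted in neither, and so their weights average to 1.

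In Case 2 we also have $\tilde q_1=u_j$. Every other leaf with $H_j\ge2$ contributes at least $u_j^2/12$ to $kD_2$, by Lemma 1. Thus (6) gives
$$R^+\ \ge\ \frac1k\sum_{j:H_j\ge2}u_j^2-12D_2\ =\ g-2D_1-12D_2-w+\big(1-\phi\,1[h_1=1]\big)q_1^2 .$$
If $h_1=2$, each full leaf of width at least 2 is in Case 3 with $H_j=2$ and $u_j=q_1$. Hence $\phi\,1[h_1=2]\,q_1^2\le12D_2$. Combining the last two inequalities,
$$g\le R^+-R+w+24D .$$
Therefore $\langle g\rangle\le(6+148+24)Q_0$, and Lemma 3 completes the proof. $\square$

**Lemma 5** *Suppose that $\langle Q\rangle\le CkQ_0$ from every initial state, where $C$ is a positive integer. Then, for any initial table and any $t$, the state $X_t$ of the pivot chain can be coupled with $Y\sim\pi$ so that*
$$\mathbb E\,\ell(X_t,Y)\le s\sqrt{k+1}\;2^{-\lfloor t/(2Ck)\rfloor/2}.$$

**Proof.** Since $\mathbb EQ_t$ is non-increasing, $\mathbb EQ_{2Ck}\le Q_0/2$. By the Markov property, $\mathbb EQ_t\le2^{-\lfloor t/(2Ck)\rfloor}Q_0$.

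Let $f$ be 1-Lipschitz for $\ell$. Its values at the points $z+e_j$ lie in an interval of length 1, and $q$ sums to zero. So the integral of $f$ against $\nu(z,q)$ has absolute value at most $\|q\|_1/2\le\sqrt{(k+1)Q}/2$.

Two tables at distance 1 have the form $z+e_a$ and $z+e_{a'}$. Start the auxiliary chain at $(z,e_a-e_{a'})$, so that $Q_0=2$. By (4) and Jensen's inequality, $P^tf$ has Lipschitz constant at most $\sqrt{k+1}\,2^{-\lfloor t/(2Ck)\rfloor/2}$. As the diameter is at most $s$, Kantorovich duality gives the result. $\square$

To remove the factor $s$, we need two facts about the intervals (2).

**Lemma 6** *(i) Every $z\in\Omega_s$ has a column $j\ge2$ with $|I_{1j}(z_1+z_j)|\ge b_1/(2n)$. Moreover, $\pi(z_1=y)\le2n^2/b_1$ for every $y$.*

*(ii) Let $x,y\in\Omega_s$, $i<j$ and $0<L\le x_i\le b_i-L$. Suppose that the sums $x_i+x_j$ and $y_i+y_j$ differ by at most $r\le L/2$. Then the updates of $\{i,j\}$ in $x$ and $y$ can be coupled so that they agree in column $j$ with probability at least $1-2r/L$.*

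**Proof.** (i) If $z_1\le b_1/2$, then (1) gives a column $j\ge2$ with $z_j\ge b_1/(2n)$. All three terms of the minimum in (2) are then at least $b_1/(2n)$. If $z_1>b_1/2$, the same argument applies to holes, since $B-s\ge b_1$.

Given the columns other than 1 and $j$, the value $z_1$ is uniform on $|I_{1j}|$ points. So for each $j$, the event that $z_1=y$ and $|I_{1j}|\ge b_1/(2n)$ has probability at most $2n/b_1$. Sum over $j$.

(ii) Both sums lie in $[L/2,\ b_i+b_j-L/2]$. If $b_j\le L/2$, both intervals equal $[0,b_j]$. Otherwise both have at least $L/2$ points. Changing the sum by one adds or removes at most one point, so their symmetric difference has at most $r$ points. The two uniform distributions are therefore within total variation distance $2r/L$. $\square$

These lemmas give our first result.

**Theorem 1** *There is an absolute constant $C$ such that, for all $m$ and all marginal totals, the mixing time of $\mathcal P^1$ is at most $Cn\ln(n/\varepsilon)$.*

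**Proof.** Put
$$T=\lceil2n\ln(4n/\varepsilon)\rceil,\qquad \delta=\frac{\varepsilon}{32n^2T},\qquad L=\delta b_1,\qquad r=\delta^2b_1 .$$
We have $2s\le nb_1$. By Lemmas 4 and 5 and Markov's inequality, after $O(n\ln(n/\varepsilon))$ steps the state $X$ can be coupled with $Y\sim\pi$ so that $\|X-Y\|_1\le r$ with probability at least $1-\varepsilon/4$. If $r<1$, we are done. So assume $r\ge1$, which implies $L\ge1$.

Run both copies for $T$ more steps with the same leaves and coins. At each update, couple the new values of the leaf maximally, and call the update *successful* if they agree. A successful update moves the discrepancy of the leaf to the pivot, so it does not increase $\|X-Y\|_1$. Each of the following three events has probability at most $\varepsilon/4$.

- The pivot of $Y$ lies outside $[L,b_1-L]$ before one of the $T$ steps. Since $Y$ is stationary, Lemma 6(i) bounds the probability by $T\cdot4L\cdot2n^2/b_1=\varepsilon/4$.
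- Some update fails although $\|X-Y\|_1\le r$ and the pivot of $Y$ lies in $[L,b_1-L]$. Lemma 6(ii) bounds the probability by $2\delta T$.
- Some leaf is never updated. The probability is at most $ne^{-T/(2n)}$.

If the initial distance is at most $r$ and none of these events occurs, the copies end up agreeing on all leaves. They are then equal, because both have sum $s$. $\square$

### Markov Chain $\mathcal M^1$

We now turn to the chain of [10], which updates a uniformly chosen pair. We show that it soon forgets a small box of perturbations of its state, and then apply (3) to that box. The chain mixes in one step if $n=2$, so let $n\ge3$. Put
$$K=\frac{8n}{\varepsilon},\qquad T=\lceil M\ln K\rceil,\qquad \eta=\frac{\varepsilon}{192T},\qquad \delta=\frac{\eta^{3T}}{2n}.$$
The *depth* of column $j$ is $a_j=1+\min\{z_j,h_j\}$. A table is *deep* if $a_j\ge\delta b_j$ for all $j$.

**Lemma 7** *From any initial table, with probability at least $1-3\varepsilon/8$, the state of $\mathcal M^1$ is deep at all times in $[2T,3T]$.*

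**Proof.** In an update involving column $i$, the new value of $z_i$ is uniform on an interval $I$ containing the old value. We claim that
$$a_i'\ge\eta\max\{a_i,|I|\} \tag{7}$$
with probability at least $1-4\eta$. At most $2\eta\max\{a_i,|I|\}$ values violate (7), which proves the claim if $|I|\ge a_i$. If $|I|<a_i$ and $I$ contains such a value, then $|I|\ge(1-\eta)a_i\ge a_i/2$, and the claim follows again.

Each of the following statements therefore fails with probability at most $\varepsilon/8$.

- In each of the first $3T$ steps, (7) holds for both updated columns.
- One of the first $T$ steps updates a pair $\{1,j\}$ with $|I|\ge b_1/(2n)$. By Lemma 6(i), each step does so with conditional probability at least $1/M$.
- Every pair $\{1,j\}$ is drawn during the next $T$ steps.

Suppose that all three hold. Then $a_1\ge\eta^tb_1/(2n)$ at each time $t\in[T,3T]$. When $\{1,j\}$ is drawn at such a time, (2) gives $|I|\ge\min\{a_1,b_j+1\}\ge\eta^tb_j/(2n)$. By (7), $a_j\ge\eta^{t'}b_j/(2n)$ at all later times $t'\le3T$. $\square$

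**Theorem 2** *For all $m$ and all marginal totals, the mixing time of $\mathcal M^1$ satisfies*
$$\tau_1(\varepsilon)\le3n(n-1)\ln(8n/\varepsilon)+6 .$$

**Proof.** Let $X_t$ be the chain, and put $\rho=\delta\varepsilon/(32nT)$. We start a second copy $Y$ at time $2T$. If $X_{2T}$ is not deep, take $Y_{2T}\sim\pi$. Otherwise put
$$Y_{2T}=X_{2T}+\sum_{j\ge2}v_j(e_j-e_1),$$
where the $v_j$ are independent uniform integers in $[-\rho b_j,\rho b_j]$. In a deep table,
$$\rho b_i\ge1\quad\text{implies}\quad\min\{z_i,h_i\}\ge\delta b_i/2\ge2n\rho b_i . \tag{8}$$
If $\rho b_i<1$, then $v_j=0$ for all $j\ge i$. These two facts show that $Y_{2T}\in\Omega_s$.

**(1)** We couple the copies using the same pairs. When $i<i'$ is drawn, we couple the new values in column $i'$ maximally. As long as these values agree,
$$Y_t-X_t=\sum_{j\ge2}v_j(e_{c(j)}-e_1),$$
where $c(j)$ starts at $j$, and moves from $i'$ to $i$ whenever it is at $i'$ and a pair $i<i'$ is drawn.

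Since $c(j)\le j$, only terms with $j\ge i$ affect the sum over the pair $i<i'$. The two sums are thus equal if $\rho b_i<1$, and otherwise they differ by at most $n\rho b_i$. By (8) and Lemma 6(ii) with $L=\delta b_i/2$, a step from a deep $X_t$ fails with probability at most $4n\rho/\delta=\varepsilon/(8T)$.

At each step, an index $c(j)\ne1$ moves to 1 with probability $1/M$. So all the indices equal 1 at time $3T$, except with probability $ne^{-T/M}\le\varepsilon/8$. Together with Lemma 7, this gives $\Pr[X_{3T}\ne Y_{3T}]\le5\varepsilon/8$. Once the copies agree, we keep them equal.

**(2)** We have $|\Omega_s|\le\prod_{j\ge2}(b_j+1)$ and $(b_j+1)/(2\lfloor\rho b_j\rfloor+1)\le2/\rho$. By convexity, the law of $Y_{2T}$ has relative entropy at most $n\ln(2/\rho)$ with respect to $\pi$.

Since $K\ge24$ and $5\le T\le(n^2/2)\ln K$, we have $1/\eta\le K^3$. Hence $2/\rho\le n^2\eta^{-3T-1}\le K^{10T}$, and the relative entropy is at most $5n^3\ln^2K\le5n^3K$. By (3), applied for $4T$ steps, the squared distance of the law of $Y_{6T}$ from $\pi$ is at most
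$$\tfrac52\,n^3K^{-3}\le(3\varepsilon/8)^2 .$$
With part (1), this gives $\tau_1(\varepsilon)\le6T$. $\square$

Both theorems have matching lower bounds.

**Theorem 3** *Let $m\ge1$, let $\varepsilon\le1/4$, and let $n$ exceed a sufficiently large absolute constant.*

*(i) There are marginal totals on which every chain that draws its pairs independently from a fixed distribution, with holding allowed, has mixing time at least $cn\ln(n/\varepsilon)$ for the uniform distribution. Here $c>0$ is an absolute constant.*

*(ii) There are marginal totals for which*
$$\tau_1(\varepsilon)\ge(M-1)\max\{\ln(\sqrt{n-1}/8),\ \ln(1/(2\varepsilon))\}.$$

**Proof.** Let $k=n-1$, $b_2=\dots=b_n=b$ and $b_1=s=kb$. Under $\pi$, the leaves are independent and uniform on $[0,b]$. Start with all leaves equal to zero.

(i) Take $b\ge n/\varepsilon$. Under $\pi$, some leaf is zero with probability at most $\varepsilon$. So the chain has not mixed as long as some leaf is undrawn with probability greater than $2\varepsilon$.

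At least $k/2$ leaves are drawn with probability at most $4/k$ per step. Considering one of them gives the bound $\Omega(k\ln(1/(2\varepsilon)))$. The number $u$ of undrawn leaves among them falls by at most 2 in a step, and it falls with probability at most $4u/k$. The time it takes to reach zero therefore dominates a sum of independent geometric variables with means $k/(8i)$, $1\le i\le k/8$, one for each set $\{2i-1,2i\}$. This sum has mean $(1+o(1))(k/8)\ln k$ and variance $O(k^2)$. Chebyshev's inequality gives the bound $\Omega(k\ln k)$.

(ii) Take $b=1$, and let $W$ be the sum of the leaves. An update of $\{1,j\}$ replaces $z_j$ by a fair bit, and the other updates preserve $W$. So $W$ is a Markov chain whose law is unchanged if the other updates are ignored. When they are ignored, the leaves are pairwise negatively correlated, since $(1-2/M)^t\le(1-1/M)^{2t}$. With $\lambda=1-1/M$, we get
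$$\mathbb EW_t=\frac k2(1-\lambda^t),\qquad {\rm Var}\,W_t\le\frac k4 .$$
Under $\pi$, the mean is $k/2$ and the variance is $k/4$. As $0\le W\le k$, the distance to $\pi$ is at least $\lambda^t/2$. By Chebyshev's inequality, it is at least $7/8$ when $\lambda^t\ge8/\sqrt k$. Finally, $\lambda\ge e^{-1/(M-1)}$. $\square$

## 4 Markov Chains for Conditional Multinomial Distribution

The target is now the distribution $\psi(x)\propto\prod_{\mathbf i,j}1/x(\mathbf i;j)!$ on $\mathcal T$. A pair update redraws two columns from $\psi$, conditionally on the other columns.

### Pivot Chain $\mathcal P^2$

Let $m=1$. Here we take $b_1\ge\dots\ge b_n$ to be the column sums, and $z$ to be a row with the smaller sum $s$. Then $B=N$, $s\le B/2$, and $\psi(z)\propto\prod_j\binom{b_j}{z_j}$ on $\Omega_s$. Regard column $j$ as $b_j$ slots. A pair update places the holes of the two columns on a uniformly chosen subset of their slots. The chain $\mathcal P^2$ is defined as $\mathcal P^1$ was, with this update. It is reversible with respect to $\psi$.

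**Theorem 4** *There is an absolute constant $C$ such that, for $m=1$ and all marginal totals, the mixing time of $\mathcal P^2$ is at most $Cn\ln(dn/\varepsilon)$.*

**Proof.** Deleting a uniform element of a uniform $H$-subset leaves a uniform $(H-1)$-subset. So the rule $p=h'_j/H_j$ adds a unit as required in Lemma 1, and we use it to define the auxiliary chain.

Lemma 2, identity (6) and Lemma 5 hold with the same proofs. So does Lemma 3, because when $h_1=0$ an update with leaf $i$ gives the pivot $h_ib_1/(b_1+b_i)\ge h_i/2$ holes on average.

For an update with $H=H_j\ge2$, we have
$$\mathbb Ep=\frac{b_j}{b_1+b_j},\qquad \mathbb E[p(1-p)]=\frac{H-1}{H}\cdot\frac{b_1b_j}{(b_1+b_j)(b_1+b_j-1)}\ \ge\ \frac{\mathbb Ep}4 .$$
Take $\omega(z)=1[h_1\ge2]$. Then $\omega(z')(1-p)^2\ge1-2p$, because $h_1'\le1$ implies $p\ge1/2$. Together with (6), this gives
$$R^+\ \ge\ \frac1k\sum_{j:H_j\ge2}u_j^2-8D_2\ \ge\ R+g-2D_1-8D_2 .$$
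Lemma 2 yields $\langle g\rangle\le14Q_0$, and Lemma 3 yields $\langle Q\rangle\le127kQ_0$. Now apply Lemma 5. The total variation distance is at most $\mathbb E\,\ell(X_t,Y)$, and both $s$ and $k+1$ are at most $N=2dn$. $\square$

The last theorem shows that the restriction to $m=1$ is necessary, and that Theorem 2 has no analogue for $\mathcal M^2$.

**Theorem 5** *(i) Let $m\ge2$ and $n\ge2$. There are marginal totals with $d\le n$ and a most probable initial table with the following property. However the pairs are chosen, after fewer than $\lfloor n/2\rfloor^2/4$ pair updates the distance to $\psi$ exceeds $1/4$.*

*(ii) Let $m=1$, let $n\ge3$, and let $b$ exceed a sufficiently large absolute constant. There are marginal totals with $N=3b$ for which the mixing time of $\mathcal M^2$ satisfies $\tau_2(1/4)\ge(M/24)\log_2b$.*

**Proof.** (i) Put $L=\lfloor n/2\rfloor$. For $j\le2L$, put $z_j$ in the cells of column $j$ with $\Delta=1$, and $1-z_j$ in the others. Then add $L-1$ to one cell of the column, chosen with $\Delta=1$ if $j\le L$ and with $\Delta=-1$ if $j>L$. If $n$ is odd, the last column is zero.

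Since $m\ge2$, each column has an unmodified cell of either sign, which forces $z_j\in\{0,1\}$. Take the marginal totals with $\sum_jz_j=L$. Then $d\le1/2+L/4\le n$. Changing $z_j$ from 0 to 1 multiplies the weight by $1/L$ if $j\le L$, and by $L$ if $j>L$.

The table $z^*$ with $z_j^*=1[L<j\le2L]$ is thus most probable. It has $L^2$ neighbors of relative weight $L^{-2}$, so $\psi(z^*)\le1/2$. Any pair update leaves $z^*$ with probability at most $L^{-2}$. After $t$ updates, the distance to $\psi$ is therefore at least $1/2-t/L^2$.

(ii) Take three columns of sum $b$, let the other columns be zero, and let $s=b$. Start at $(b,0,0)$, and let $t\le(M/24)\log_2b$. Let $u$ be the number of steps that draw two of the three columns. By Markov's inequality, $u\le(1/4)\log_2b$ with probability at least $1/2$. Condition on any such sequence of pairs.

Each of these $u$ steps averages two coordinates and adds a centered noise of mean square norm at most $b$. Averaging is an orthogonal projection, so $\mathbb E\|z-\mathbb Ez\|_2^2\le ub$ at time $t$. The vector $\mathbb Ez\in\mathbb R^3$ always has two equal coordinates, so each step preserves or halves its range. That range is thus at least $2^{-u}b\ge b^{3/4}$.

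By Chebyshev's inequality, the range of $(z_1,z_2,z_3)$ is at least $b^{3/4}/2$ with conditional probability $1-o(1)$ as $b\to\infty$. Under $\psi$ this event has probability $o(1)$, because each coordinate has mean $b/3$ and variance at most $b$. The distance to $\psi$ is at least $1/2-o(1)$. $\square$

The dependence on $d$ can be reduced, for every $m$, by choosing the initial table. Since $\sum_jb_j\le2dn$, we have $|\mathcal T|\le(2d+1)^n$. So (3) shows directly that $\mathcal M^2$, started at a most probable table, is within $\varepsilon$ of $\psi$ after $\lceil M\ln(n\ln(2d+1)/(2\varepsilon^2))\rceil$ steps.

## 5 Concluding Remarks

For the uniform distribution, large $n$ and $\varepsilon\le1/4$, the worst-case mixing time is $\Theta(n^2\ln(n/\varepsilon))$ with uniformly chosen pairs. It is $\Theta(n\ln(n/\varepsilon))$ with the best fixed distribution on pairs, which the pivot chain attains up to a constant factor. Neither order depends on the dimension or on the cell values. We have not optimized the constants, and the one in Theorem 1 is large.

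For the conditional multinomial distribution, the pivot chain saves a factor of $n$ when $m=1$. For $m\ge2$ we do not improve the bound of [10] from the worst initial table. By Theorem 5(i), on tables with $d\le n$ and for $\varepsilon=1/4$, no chain of pair updates can improve that worst-case bound by more than a factor of order $\ln n$.
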